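# How Fair Can the Linear Shapley Rule Be? A Sharp Bound for Comparable Constituencies and a Fixed Quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear Shapley rule asks for voting weights that make each delegate's Shapley value proportional to the population represented. We determine the worst-case accuracy with which this can be done. Fix a relative quota $q\in[1/2,1)$ and a sufficiently large bound on the ratio of constituency sizes. With $m\to\infty$ constituencies and optimally chosen weights, the worst-case ratio of the highest to the lowest per-capita Shapley value is $1+(\kappa(q)+o(1))/\sqrt m$. The constant is $\kappa(q)=\sqrt{2/(\pi q(1-q))}$ if $q$ is rational, and $q$ times this expression if $q$ is irrational. Populations in which all constituencies but one have the same size, as in an example of Nozick, are asymptotically worst.

**Keywords:** Shapley value; inverse power index problem; two-tier voting; equal representation; weighted voting

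**JEL codes:** C71; D63; D72

## 1 Introduction

Nozick (1968) answered Riker and Shapley's (1968) analysis of weighted voting with a small example. An assembly decides by simple majority and represents an odd number of equally large districts plus one smaller district. If the equal districts receive equal weights, then the small district's delegate has either no power or at least as much as each colleague. So power cannot be proportional to population.

Kurz, Maaser and Napel (2016) recall this example when they derive the *linear Shapley rule*. In their two-tier median voter model, with sufficiently correlated local preferences, citizens have approximately equal influence if the delegates' Shapley values are proportional to constituency sizes. Their criterion is demanding: the ratio of the influences of *any two citizens* should be near one. They leave open how near it can be brought, and note the lack of useful bounds on the error in the underlying inverse problem.

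Nozick's argument does not settle this, because a designer may give unequal weights to equal districts. That can repair the position of the small district, at the price of inequality among the others. We show that this price is of order $1/\sqrt m$ when there are $m$ constituencies, and that populations of Nozick's type are asymptotically the hardest among all those with comparable sizes.

For simple majority the result reads as follows. Fix any $R\ge2$ and consider populations whose largest constituency is at most $R$ times the smallest. There always are weights under which no citizen's share of Shapley power exceeds another's by more than the factor

$$1+(1+o(1))\sqrt{\frac{8}{\pi m}}\qquad(m\to\infty),$$

and the constant $8/\pi$ cannot be lowered. We obtain the exact constant for every fixed quota, provided $R$ exceeds a threshold that depends on the quota. The constant is different for rational and irrational quotas.

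The obstruction matters at realistic assembly sizes. Take 27 equal constituencies and a 28th with four fifths of their size. Every weighted simple majority rule then gives some citizens over 22% more per-capita Shapley power than others.

Section 2 reviews earlier work, Section 3 recalls the model, and Section 4 states the problem. Sections 5 and 6 prove the lower and upper bounds. Section 7 gives an explicit bound for finite assemblies and discusses the quota. Section 8 concludes.

## 2 Related Literature

One strand of research compares power with *given* weights. Neyman (1982) proved that the Shapley value approaches the relative weights in the $\ell_1$-norm as the largest relative weight vanishes at a fixed interior quota. Lindner and Machover (2004) obtained convergence of individual ratios under additional conditions. Kurz (2018) showed that the $\ell_1$-error need not be linear in the largest weight. Gafni, Lavi and Tennenholtz (2021) bounded the ratio of the large players' joint power to their joint weight. Such results give no uniform guarantee to every constituency. In Nozick's example, population weights leave one delegate powerless however large the assembly is.

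A second strand studies the *inverse problem*. Alon and Edelman (2010) found Banzhaf targets that cannot be approximated well, and Kurz (2016) extended their method to several other indices. Those targets concentrate power on a few players, whereas our hard targets can be almost uniform. Kurz and Napel (2014) compared exact and heuristic solutions for the Banzhaf index, including for the Nozick-type target proportional to $(2,\dots,2,1)$. De, Diakonikolas and Servedio (2017) gave efficient algorithms for the inverse Shapley problem. Their guarantee is additive and presupposes that a good solution exists. We know of no earlier result that determines even the order of the worst-case multiplicative error.

Several of our tools are borrowed. The measure $\gamma$ below is, up to normalization, that of De, Diakonikolas and Servedio. Identity (3) adapts Chow's (1961) uniqueness argument. The polytope $Z$ is an analogue of the Chow polytope studied by Gopalan, Nisan and Roughgarden (2015). Our walk on its faces follows the rounding methods of Beck and Fiala (1981) and Lovett and Meka (2015). The estimates for tied coalitions use ideas of Erdős (1945), Halász (1977) and Odlyzko (1988).

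## 3 Two-Tier Voting Model

Let $M=\{1,\dots,m\}$ index constituencies with sizes $\mathbf n=(n_1,\dots,n_m)$ and population shares $\bar n_i=n_i/\sum_jn_j$. For $u\in\mathbb R^m$ and $S\subseteq M$, write $u(S)=\sum_{i\in S}u_i$. A relative quota $q\in[1/2,1)$ is fixed. Nonnegative weights $w\ne0$ define the game $v_w$, where $v_w(S)=1$ if $w(S)>q\,w(M)$ and $v_w(S)=0$ otherwise. Its Shapley value is $\phi(v_w)$.

In the model of Kurz, Maaser and Napel (2016), voter $l$ of constituency $i$ has ideal point $t\mu_i+\epsilon^l$. All shocks are independent and continuously distributed with finite variance. The $\epsilon^l$ have a common distribution, and the $\mu_i$ have a common bounded density. Each delegate adopts the local median. With delegates ordered from left to right, the one who first completes a winning coalition determines the policy.

If $\pi_i(t)$ is the probability that this is delegate $i$, then each voter in constituency $i$ is decisive with probability $\pi_i(t)/n_i$. Proposition 1 of that paper shows that $\pi(t)\to\phi(v_w)$ as $t\to\infty$ for fixed $\mathbf n$ and $w$. We work in this limit.

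## 4 The Problem of Minimal Disparity

Define the *disparity* of a game, and its minimum over all weights, by

$$D(v,\mathbf n)=\max_{i,j}\frac{\phi_i(v)/n_i}{\phi_j(v)/n_j}-1,\qquad D_q(\mathbf n)=\min_wD(v_w,\mathbf n).$$

We set $D=\infty$ if some delegate is a null player. There are finitely many games on $M$, so

$$\lim_{t\to\infty}\ \min_w\ \max_{i,j}\frac{\pi_i(t)/n_i}{\pi_j(t)/n_j}=1+D_q(\mathbf n).$$

Some restriction on $\mathbf n$ is needed. A positive Shapley value is at least $1/m!$, so one sufficiently tiny constituency makes $D_q$ arbitrarily large. Let $\mathcal N(m,R)$ be the set of populations with $\max_in_i\le R\min_in_i$. On this set $1/(Rm)\le\bar n_i\le R/m$. We allow real sizes. This does not affect suprema, because $D_q$ is continuous and scale invariant.

Our aim is to find $\sup_{\mathbf n\in\mathcal N(m,R)}D_q(\mathbf n)$ for large $m$. The answer involves

$$\kappa(q)=\theta_q\sqrt{\frac{2}{\pi q(1-q)}},\qquad \theta_q=\begin{cases}1&\text{if $q$ is rational,}\\ q&\text{if $q$ is irrational.}\end{cases}$$

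Let $R_q$ be the denominator of $q$ in lowest terms if $q$ is rational, and $1+1/(1-q)$ otherwise.

Both bounds rest on an analysis of ties. A *fractional game* is a map $g:2^M\to[0,1]$ with $g(\emptyset)=0$ and $g(M)=1$. It *follows* $w$ if $g(S)=1$ whenever $w(S)>q\,w(M)$ and $g(S)=0$ whenever $w(S)<q\,w(M)$. The remaining coalitions are the *ties* of $w$.

Under $\mathbf P_p$, let each player belong to $S$ independently with probability $p$. For $\emptyset\ne S\ne M$ put

$$\gamma(S)=\frac{(|S|-1)!\,(m-|S|-1)!}{(m-1)!}=\int_0^1\frac{\mathbf P_p(S)}{p(1-p)}\,dp,\tag{1}$$

and extend $\gamma$ additively to families of coalitions. Sums involving $\gamma$ always omit $\emptyset$ and $M$. Collecting coefficients in Shapley's formula gives the first of the following expressions. The second is Owen's (1972) diagonal formula.

$$\phi_i(g)=\frac1m+\sum_S\gamma(S)g(S)\Big(1_{i\in S}-\frac{|S|}m\Big)=\int_0^1\frac{\mathbf E_p[g(S)(1_{i\in S}-p)]}{p(1-p)}\,dp.\tag{2}$$

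Now suppose that $g$ follows $w^0$, and let $w=w^0+\eta$ with $\eta(M)=0$. If $v_w(S)>g(S)$, then $w(S)>q\,w(M)\ge w^0(S)$, so $\eta(S)>0$. Likewise $v_w(S)<g(S)$ implies $\eta(S)\le0$. Hence (2) yields

$$\eta\cdot\big(\phi(v_w)-\phi(g)\big)=\sum_S\gamma(S)\,|v_w(S)-g(S)|\,|\eta(S)|.\tag{3}$$

## 5 Unavoidable Disparity with One Exceptional Constituency

We choose a population that could be represented exactly if ties were broken at random. Identity (3) then shows that every deterministic weighted rule misses it.

**Proposition 1.** *Let $q\in[1/2,1)$ and $0<\varepsilon<1/10$. For every sufficiently large $m$ there is $\rho\in[1/R_q,R_q]$ such that*

$$D_q(1,\dots,1,\rho)\ \ge\ (1-3\varepsilon)\frac{\kappa(q)}{\sqrt m}.$$

*Proof.* We need one estimate for sampling without replacement.

**Lemma 1.** *Let $S$ be a uniformly random $k$-subset of $\{1,\dots,N\}$, where $N\to\infty$ and $k/N\to q$. Uniformly over $c\in\mathbb R$ and $\xi\in\mathbb R^N$ with $\sum_i\xi_i=0$,*

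$$\mathbf E|\xi(S)+c|\ \ge\ (1-o(1))\sqrt{\frac{2q(1-q)}{\pi N}}\;\|\xi\|_1 .$$

To prove the lemma, let $\xi\ne0$ have $j$ positive coordinates, and let $H$ count those that lie in $S$. Put $\ell=j(N-j)/N\le N/4$. Then

$$\mathbf E[\xi(S)\mid H]=\frac{\|\xi\|_1}{2}\Big(\frac Hj-\frac{k-H}{N-j}\Big)=\frac{\|\xi\|_1}{2\ell}\Big(H-\frac{jk}N\Big).\tag{4}$$

By Jensen's inequality, it suffices to bound $\inf_c\mathbf E|H-c|/(2\ell)$ from below along an arbitrary sequence $j=j(N)$. After passing to a subsequence, there are two cases.

If $j$ or $N-j$ is constant, then $H$ or $k-H$ converges to a nondegenerate binomial variable, and the quantity stays bounded away from zero. If $\ell\to\infty$, then $H$ is hypergeometric with variance $(1+o(1))q(1-q)\ell$. A hypergeometric variable whose variance diverges is asymptotically normal (Hájek 1960). The quantity is therefore at least $(1-o(1))\sqrt{2q(1-q)\ell/\pi}\,/(2\ell)$. Since $4\ell\le N$, the lemma follows.

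*The population.* Put $N=m-1$. We choose weights $w^0=(1,\dots,1,\omega)$ and an integer $K$ with $K+\omega=q(N+\omega)$.

- If $q$ is rational, take $\omega\in\{1,\dots,R_q\}$ such that $R_q$ divides $N+\omega$.
- If $q$ is irrational, take $K=\lfloor qN\rfloor$ and $\omega=(qN-K)/(1-q)$. Then $0<\omega<1/(1-q)$. Moreover $\omega$ is not an integer, since $q=(K+\omega)/(N+\omega)$.

In both cases $K/N\to q$. The set $T$ of ties of $w^0$ contains the family $T'$ of coalitions consisting of player $m$ and $K$ others. For rational $q$ it also contains the family $T''$ of all $(K+\omega)$-subsets of $\{1,\dots,N\}$. There are no other ties. By (1), $\gamma(T')=1/(N-K)$ and $\gamma(T'')=1/(K+\omega)$. Therefore

$$\gamma(T)=(1+o(1))\frac{\theta_q}{q(1-q)m}.\tag{5}$$

Let $g$ follow $w^0$, with value $\frac12-\varepsilon$ on $T'$ and $\frac12$ on $T''$. Summing player $m$'s marginal contributions over the possible numbers of predecessors gives

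$$\alpha:=m\phi_m(g)=\begin{cases}\omega-\varepsilon&\text{if $q$ is rational,}\\ \lfloor\omega\rfloor+\frac12-\varepsilon&\text{if $q$ is irrational.}\end{cases}$$

Thus $\alpha$ is bounded and has distance at least $\varepsilon$ from every integer. Take $\bar n=\phi(g)$. This vector is proportional to $(1,\dots,1,\rho)$ with $\rho=\alpha+o(1)$, and $\rho\in[1/R_q,R_q]$ for large $m$.

*The bound.* Consider any weights $w$ of finite disparity $D$, scaled so that $w(M)=w^0(M)$. Write $\eta=w-w^0$ and $\phi_i(v_w)=\bar n_i(1+e_i)$. Since $\sum_i\bar n_ie_i=0$, the $e_i$ lie in an interval of length at most $D$ that contains zero.

If $\eta=0$, then $m\phi_m(v_w)$ is an integer. Hence $D\ge|e_m|\ge\varepsilon/\alpha$, which suffices for large $m$.

If $\eta\ne0$, put $\xi_i=\eta_i+\eta_m/N$ for $i\le N$, so that $\sum_i\xi_i=0$. Let $A=\sum_{S\in T}\gamma(S)|\eta(S)|$. On $T'$ we have $\eta(S)=\xi(S\setminus\{m\})+\eta_m(N-K)/N$. On $T''$, too, $\eta(S)$ differs from $\xi(S)$ by a constant. Jensen's inequality on $T'$ gives the first bound below, and Lemma 1 with (5) gives the second:

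$$A\ge\frac{|\eta_m|}N,\qquad A\ge(1-o(1))\frac{\kappa(q)}{m^{3/2}}\|\xi\|_1 .$$

In particular $A>0$. Since $|v_w-g|\ge\frac12-\varepsilon$ on $T$, identity (3) gives

$$\begin{aligned}\Big(\frac12-\varepsilon\Big)A&\le\sum_{i\in M}\eta_i\bar n_ie_i=\bar n_1\sum_{i\le N}\xi_ie_i+\frac{\alpha\eta_me_m}{N}\\&\le D\Big(\frac{\bar n_1\|\xi\|_1}2+\frac{\alpha|\eta_m|}N\Big)\le DA\Big((1+o(1))\frac{\sqrt m}{2\kappa(q)}+\alpha\Big).\end{aligned}$$

Dividing by $A$ yields $D\ge(1-2\varepsilon-o(1))\kappa(q)/\sqrt m$, uniformly in $w$. ∎

## 6 Achievable Disparity with Comparable Constituencies

We now show that no population with bounded size ratio is asymptotically worse.

**Proposition 2.** *Fix $q\in[1/2,1)$ and $R\ge1$. As $m\to\infty$, uniformly over $\mathbf n\in\mathcal N(m,R)$,*

$$D_q(\mathbf n)\ \le\ (1+o(1))\frac{\kappa(q)}{m\|\bar n\|_2}\ \le\ (1+o(1))\frac{\kappa(q)}{\sqrt m}.$$

*Proof.* Throughout, $m$ is large and all asymptotic estimates depend only on $q$ and $R$. We often use $1/m\le\|\bar n\|_2^2\le R/m$, which also gives the second inequality.

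We first find weights that are exactly fair when ties may be broken at random. We then bound the mass of their ties and remove the randomness.

### Step 1: Exact representation with fractional ties

Put $x^S=\mathbf 1_S-q\mathbf 1$ and $\chi(g)=\sum_S\gamma(S)g(S)x^S$. By (2), $\phi(g)$ is the unique point of the line $\chi(g)+\mathbb R\mathbf 1$ with coordinate sum one. Let $Z$ be the polytope of all vectors $\chi(g)$, where $g$ ranges over fractional games. Put $\delta=m^{-1/2}\log^2m$ and $I=[q-\delta,q+\delta]$.

We use the LYM inequality (Lubell 1966): an antichain $\mathcal A$ on $k$ points satisfies $\sum_{S\in\mathcal A}\binom k{|S|}^{-1}\le1$. Equivalently,

$$\int_0^1\mathbf P_p(\mathcal A)\,dp\le\frac1{k+1}.\tag{6}$$

**Lemma 2.** *There are weights $w\ge0$ with $w(M)=1$, and a fractional game $g_0$ following $w$, such that $\phi(g_0)=\bar n$. The set $J=\{i:w_i=0\}$ has size $O(\log^2m)$. If $T$ is the set of ties of $w$, then every $\mathcal F\subseteq T$ satisfies*

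$$\gamma(\mathcal F)\le\frac{1+o(1)}{q(1-q)}\int_I\mathbf P_p(\mathcal F)\,dp+m^{-10}.\tag{7}$$

To prove this, note that the fractional game $S\mapsto\bar n(S)$ has Shapley value $\bar n$. So the line $\bar n+\mathbb R\mathbf 1$ meets $Z$. Let $z=\bar n+\tau\mathbf 1=\chi(g_0)$ be the point of intersection with the largest $\tau$.

Some inequality defining $Z$ is tight at $z$ and prevents further movement in direction $\mathbf 1$. Hence $z$ maximizes $y\mapsto w\cdot y$ on $Z$ for some $w$ with $w(M)=1$. Since $w\cdot x^S=w(S)-q$, the game $g_0$ follows $w$. If $w_i<0$, then $g_0(S\cup\{i\})\le g_0(S)$ for all $S$, contradicting $\phi_i(g_0)>0$. Thus $w\ge0$.

Next we show that $w$ is spread out. For a probability vector $u$, let

$$h(u)=\max_{y\in Z}u\cdot y=\sum_S\gamma(S)(u(S)-q)^+,\qquad\Gamma(u)=\int_0^1\frac{\mathbf E_p(u(S)-q)^+-(p-q)^+}{p(1-p)}\,dp.$$

By (1), $\Gamma(u)-h(u)$ is a finite number independent of $u$. Also $h(w)=w\cdot\bar n+\tau\le R/m+\tau$ and $h(\mathbf 1/m)\ge\tau$. So

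$$\Gamma(w)\le\Gamma(\mathbf 1/m)+R/m.$$

With $X=u(S)-p$, the numerator in $\Gamma(u)$ equals $\mathbf E_p(\pm X-|p-q|)^+\ge0$, with the plus sign for $p\le q$. For $u=\mathbf 1/m$ it is at most $\min\{\sigma,\sigma^2/(4|p-q|)\}$, where $\sigma^2=p(1-p)/m$. Splitting the integral at $|p-q|=m^{-1/2}$ gives $\Gamma(\mathbf 1/m)=O(\log m/m)$.

For $u=w$ we have $\mathbf E_pX^2=p(1-p)\|w\|_2^2$ and $\mathbf E_pX^4\le3\|w\|_2^4$. Hölder's inequality gives $\mathbf E_p|X|\ge(\mathbf E_pX^2)^{3/2}(\mathbf E_pX^4)^{-1/2}$. So there is a constant $c\in(0,1/4]$ with $\mathbf E_pX^+\ge c\|w\|_2$ for all $p\in[1/4,q]$. On this range the numerator is at least $c\|w\|_2-(q-p)$. Integrating over $0\le q-p\le c\|w\|_2$ gives $\Gamma(w)\ge c^2\|w\|_2^2/2$. Consequently

$$\|w\|_2^2=O(\log m/m).\tag{8}$$

Hoeffding's inequality gives $\mathbf P_p(T)\le\exp(-2(p-q)^2/\|w\|_2^2)$. Also $\mathbf P_p(T)\le2mp(1-p)$, because $\emptyset,M\notin T$. By the geometric mean of these two bounds, the values $p\notin I$ contribute at most $\pi\sqrt{2m}\exp(-\delta^2/\|w\|_2^2)\le m^{-10}$ to $\gamma(T)$ in (1). This proves (7).

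Finally, (8) implies $m-|J|\ge\|w\|_2^{-2}=\Omega(m/\log m)$. The traces of ties on $M\setminus J$ form an antichain, so (6) and (7) give $\gamma(T)=O(\log m/m)$. Let $Y=|S\cap J|-p|J|$. Both $v_w(S)$ and the event $S\in T$ are independent of $Y$ under $\mathbf P_p$, and $g_0=v_w+g_01_T$. Hence

$$\mathbf E_p[g_0Y]\le\mathbf P_p(T)\,\mathbf E_p|Y|\le\tfrac12\mathbf P_p(T)\sqrt{|J|}.$$

Summing (2) over $J$ gives $|J|/(Rm)\le\bar n(J)\le\frac12\gamma(T)\sqrt{|J|}$. So $|J|=O(\log^2m)$, and Lemma 2 is proved.

### Step 2: The mass of ties

Fix $w$, $T$, $J$ and $z$ as above, and put $r=\lceil\log^2m\rceil$. Call $u\in\mathbb R^m$ *dispersed* if $u-\lambda w$ has more than $m^{1/3}$ nonzero coordinates for every real $\lambda$.

**Lemma 3.** *Let $\mathcal F\subseteq T$.*

*(a) If $u(S)$ is constant on $\mathcal F$ for some dispersed $u$, then $\gamma(\mathcal F)=O(m^{-7/6}\log^2m)$.*

*(b) If $u(S)$ is constant on $\mathcal F$ for each of $r$ linearly independent vectors $u$, then $\gamma(\mathcal F)\le2m^{-10}$.*

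*(c) $\gamma(T)\le(1+o(1))\,\theta_q/(q(1-q)m)$.*

For (a), consider a median of the ratios $u_i/w_i$, $i\notin J$. At least $m^{1/3}-|J|\ge m^{1/3}/2$ ratios differ from it. Choose $\lambda$ just beside the median, on a side that contains at least half of these. Then $u'=u-\lambda w$ has opposite strict signs on two sets $M_1,M_2$ that partition $M\setminus J$, with $|M_1|\ge m^{1/3}/4$ and $|M_2|\ge m/3$.

Fix $S\cap J$ and orderings of $M_1$ and $M_2$. At most one pair of initial segments produces a member of $\mathcal F$. Indeed, to keep $w(S)$ constant, one segment must grow while the other shrinks, and this changes $u'(S)$. Averaging over the orderings gives

$$\sum_S\binom{|M_1|}{|S\cap M_1|}^{-1}\binom{|M_2|}{|S\cap M_2|}^{-1}\le1,$$

where the sum runs over the members of $\mathcal F$ with the given trace on $J$. So $\mathbf P_p(\mathcal F)$ is at most the product of the largest point masses of $\mathrm{Bin}(|M_1|,p)$ and $\mathrm{Bin}(|M_2|,p)$. For $p\in I$ this is $O(m^{-2/3})$. Now apply (7).

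For (b), the linear equations determine some $r$ coordinates of $\mathbf 1_S$ from the others. So $\mathbf P_p(\mathcal F)\le(q+\delta)^r$ for $p\in I$, and (7) applies again.

For rational $q$, part (c) follows from (6), (7) and $|J|=o(m)$. Let $q$ be irrational and $T\ne\emptyset$. On the rational span of $q,w_1,\dots,w_m$, choose a $\mathbb Q$-linear functional $\psi$ with $\psi(1)=0$ and $\psi(q)=1$. Put $u_i=\psi(w_i)$. Then $u(M)=0$, while $u(S)=1$ for all $S\in T$. In particular, $u$ is not a multiple of $w$.

If $u$ is dispersed, then (a) proves the claim. Otherwise some $u'=u-\lambda w$ has a nonempty support $Q$ with $|Q|\le m^{1/3}$. Every tie satisfies $u'(S\cap Q)=1-\lambda q$. This equation determines one coordinate from the others, so it has $\mathbf P_q$-probability at most $q$.

Since $\delta|Q|\to0$, each trace on $Q$ is at most $1+o(1)$ times as likely under $\mathbf P_p$, $p\in I$, as under $\mathbf P_q$. For each fixed trace on $Q$, the ties form an antichain on $M\setminus(Q\cup J)$. Thus (6) gives $\int_I\mathbf P_p(T)\,dp\le(1+o(1))q/m$. Together with (7), this completes the proof of Lemma 3.

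### Step 3: Directions that spread the error evenly

Put $L=\lceil\log^3m\rceil$ and partition $M$ into *blocks* of sizes between $L$ and $2L$. Write $d^B$ for the vector that agrees with $d$ on block $B$ and vanishes elsewhere.

**Lemma 4.** *Let $\mathcal F\subseteq T$, and let $U$ be a set of at most $r$ vectors. There is $d\in\mathbb R^m$ such that*

*(i) every $d^B$ is orthogonal to $\mathbf 1$ and to $U$;*

*(ii) $|d_i|\le\bar n_i$ for all $i$, with equality for all but $o(m)$ indices;*

*(iii) $\displaystyle\sum_{S\in\mathcal F}\gamma(S)|d(S)|\le(1+o(1))\sqrt{\frac{2q(1-q)}\pi}\,\gamma(\mathcal F)\|\bar n\|_2+2m^{-10}$.*

To see this, choose in each block a vertex of the polytope defined by (i) and the inequalities $|d_i|\le\bar n_i$. At most $r+1$ of its coordinates satisfy $|d_i|<\bar n_i$. Since $(r+1)m/L=o(m)$, properties (i) and (ii) hold. They survive any change of the signs of whole blocks.

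Under $\mathbf P_p$, the variables $d^B(S)$ are independent, centered and bounded in absolute value by $2LR/m$. Their variances sum to at most $p(1-p)\|\bar n\|_2^2$. Apply Hoeffding's inequality to their squares. For every $p\in I$, the bound

$$\sum_Bd^B(S)^2\le\max_{p'\in I}p'(1-p')\|\bar n\|_2^2+m^{-5/4}=(1+o(1))q(1-q)\|\bar n\|_2^2\tag{9}$$

fails with probability at most $\exp(-\sqrt m/(8L^4R^4))$. By (7), the members of $\mathcal F$ that violate (9) have $\gamma$-mass at most $2m^{-10}$. Since $|d(S)|\le1$, they contribute at most this much to (iii).

Now give the blocks independent fair signs $\zeta_B$. We use the following mean central limit theorem (Goldstein 2010). If the $Y_B$ are independent and centered with total variance $\sigma^2>0$, then the Wasserstein-1 distance between $\sum_BY_B$ and $N(0,\sigma^2)$ is at most $\sum_B\mathbf E|Y_B|^3/\sigma^2$. For fixed $S$ this gives

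$$\mathbf E_\zeta\Big|\sum_B\zeta_Bd^B(S)\Big|\le\sqrt{\frac2\pi\sum_Bd^B(S)^2}+\frac{2LR}m .$$

The last term is $o(\|\bar n\|_2)$. Sum with weights $\gamma(S)$ over the members of $\mathcal F$ that satisfy (9), and fix signs that do at least as well as the average. This proves Lemma 4.

### Step 4: Removing the randomness

We construct vectors $u_0=w,u_1,\dots,u_r$ that serve as successive tie-breakers. Given $u_0,\dots,u_j$, put

$$T_j=\{S:u_0\cdot x^S=\dots=u_j\cdot x^S=0\}.$$

Consider the fractional games that are arbitrary on $T_j$ and otherwise equal 1 or 0 according to the sign of the first nonzero number $u_i\cdot x^S$. Let $F_j$ be their image under $\chi$. Then $z\in F_0$, each $F_j$ is a polytope, and $F_{j+1}$ is the set of maximizers of $y\mapsto u_{j+1}\cdot y$ on $F_j$.

Let $c_j\in F_j$ be the point obtained by taking the value $\frac12$ on $T_j$. For $d\perp\mathbf 1$ we have $d\cdot x^S=d(S)$, and so

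$$d\cdot(y-c_j)\le\frac12\sum_{S\in T_j}\gamma(S)|d(S)|\qquad\text{for all }y\in F_j.\tag{10}$$

A *move* starts at $y_j\in F_j$ and uses a direction $a\ne0$ orthogonal to $\mathbf 1,u_0,\dots,u_j$. It goes to the last point $y_{j+1}=y_j+s_ja$, $s_j\ge0$, of this ray in $F_j$. Some inequality defining $F_j$ is tight there and prevents further movement. Let $u_{j+1}$ be its outer normal. Then $y_{j+1}\in F_{j+1}$ and $u_{j+1}\cdot a>0$. In particular, $u_{j+1}$ is linearly independent of $u_0,\dots,u_j$.

We start at $y_0=z$ and make $r$ moves in total, in two phases.

*First phase.* Take $d$ from Lemma 4 with $\mathcal F=T$ and $U=\{w\}$. Replacing $d$ by $-d$ if necessary, assume $d\cdot(z-c_0)\ge0$. Initially all blocks are *active*. Each move uses the direction $a=\sum_{B\text{ active}}d^B$.

After a move, count the blocks with $u_{j+1}\cdot d^B\ne0$. If there are at most $m^{1/3}$, deactivate them and continue. If there are more, end the phase. In that case $u_{j+1}$ is dispersed, because $(u_{j+1}-\lambda w)\cdot d^B=u_{j+1}\cdot d^B$ for all $\lambda$ and $B$.

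Deactivation keeps $a$ orthogonal to all earlier normals, and it affects at most $2Lrm^{1/3}=o(m)$ coordinates. By (ii), every direction used therefore satisfies $d\cdot a=\|a\|_2^2=(1-o(1))\|\bar n\|_2^2$.

Let $s$ be the sum of the step sizes in this phase, and let $y\in F_0$ be its endpoint. Then (10), (iii) and Lemma 3(c) give

$$(1-o(1))\,s\,\|\bar n\|_2^2\le d\cdot(y-z)\le d\cdot(y-c_0)\le(1+o(1))\frac{\kappa(q)\|\bar n\|_2}{2m}.$$

Hence $s\le(1+o(1))\kappa(q)/(2m\|\bar n\|_2)$.

*Second phase.* If any moves remain, then a dispersed normal has been found, so Lemma 3(a) applies to $T_j$ from now on. For each remaining move, take a new direction $a=d$ from Lemma 4 with $\mathcal F=T_j$ and $U=\{u_0,\dots,u_j\}$. Choose its sign so that $d\cdot(y_j-c_j)\ge0$. The same calculation gives

$$s_j=O\big(\gamma(T_j)\sqrt m+m^{-9}\big)=O(m^{-2/3}\log^2m).$$

There are at most $r$ such steps, so they sum to $o(m^{-1/2})$.

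*The weights.* Write $y_r=\chi(g)$, where $g$ is one of the games that define $F_r$. Every direction used was orthogonal to $\mathbf 1$ and satisfied $|a_i|\le\bar n_i$. Therefore $\phi(g)=\bar n+y_r-z$ and

$$\max_i\Big|\frac{\phi_i(g)}{\bar n_i}-1\Big|\le(1+o(1))\frac{\kappa(q)}{2m\|\bar n\|_2}.\tag{11}$$

Put $w^*=\sum_{j=0}^r\varepsilon^ju_j$, and let $v(S)=1$ if $w^*(S)>q\,w^*(M)$ and $v(S)=0$ otherwise. For sufficiently small $\varepsilon>0$ we have $w^*(M)>0$, and $v$ agrees with $g$ outside $T_r$. By (2) and Lemma 3(b), $|\phi_i(v)-\phi_i(g)|\le2m^{-10}$ for all $i$. So (11) also holds for $v$.

In particular every $\phi_i(v)$ is positive, which forces $w_i^*>0$. Thus $w^*$ is admissible and $v=v_{w^*}$. Its disparity is at most $2+o(1)$ times the right side of (11). ∎

Propositions 1 and 2 together give the main result.

**Corollary 1 (Accuracy of the linear Shapley rule).** *For every fixed $q\in[1/2,1)$ and every fixed $R\ge R_q$,*

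$$\lim_{m\to\infty}\ \sqrt m\sup_{\mathbf n\in\mathcal N(m,R)}D_q(\mathbf n)=\begin{cases}\sqrt{\dfrac2{\pi q(1-q)}}&\text{if $q$ is rational,}\\[3mm]\sqrt{\dfrac{2q}{\pi(1-q)}}&\text{if $q$ is irrational.}\end{cases}$$

*For simple majority and any fixed $R\ge2$, the limit is $\sqrt{8/\pi}$.*

## 7 Discussion

Corollary 1 is asymptotic, but in Nozick's own setting the lower bound can be made explicit. Put $\beta_i=\binom{2i}i4^{-i}$. For even $m$, let

$$\Lambda_m=\frac{\beta_{\lfloor m/4\rfloor}\,\beta_{\lceil m/4\rceil}}{\beta_{m/2}}=(1+o(1))\sqrt{\frac8{\pi m}}.$$

**Proposition 3.** *For every even $m$ and every $\rho\in(0,1)$,*

$$D_{1/2}(1,\dots,1,\rho)\ \ge\ \min\Big\{\frac1\rho-1,\ \rho\,\frac{m-1}m\,\Lambda_m\Big\}.$$

*Proof.* Write the weights as $w=\mathbf 1+\eta$ with $\eta(M)=0$, and suppose their disparity $D$ is finite. If $\eta=0$, then $D=1/\rho-1$.

Otherwise let $S$ be a uniformly random $(m/2)$-subset of $M$, and put $E=\mathbf E|\eta(S)|$. Apply (3) to the game that follows $\mathbf 1$ and has value $\frac12$ on ties. These ties have $\gamma$-mass $4/m$, so $\eta\cdot\phi(v_w)\ge2E/m$.

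Let $\lambda=\min_i\phi_i(v_w)/n_i\le1/(m-1)$. Since $\lambda n_i\le\phi_i(v_w)\le(1+D)\lambda n_i$, we also have

$$\eta\cdot\phi(v_w)\le\frac{(1-\rho)|\eta_m|+D\|\eta\|_1/2}{m-1}.$$

Conditioning on whether $m\in S$ shows that $E\ge m|\eta_m|/(2(m-1))$. These three inequalities combine to

$$D\ge\rho\,\frac{m-1}m\cdot\frac{4E}{\|\eta\|_1}.$$

It remains to show that $4E\ge\Lambda_m\|\eta\|_1$. Use (4) with $N=m$, $k=m/2$ and $\xi=\eta$. The function $f(x)=x(m/2-j+x)\Pr(H=x)$ satisfies $f(x)-f(x+1)=m(x-j/2)\Pr(H=x)$. Telescoping gives

$$\mathbf E|H-j/2|=\frac2mf(\lceil j/2\rceil)=\frac\ell2\cdot\frac{\beta_{\lfloor j/2\rfloor}\,\beta_{\lfloor(m-j)/2\rfloor}}{\beta_{m/2}}\ge\frac\ell2\Lambda_m.$$

The last step holds because the sequence $(\beta_i)$ is decreasing and log-convex. Jensen's inequality and (4) finish the proof. ∎

For $\rho=0.8$, the bound exceeds 22% when $m=28$ and 12% when $m=100$. For any fixed $\rho\in(0,1)$ and even $m\to\infty$, Propositions 2 and 3 place the optimal disparity in Nozick's example between $\rho-o(1)$ and $1+o(1)$ times $\sqrt{8/(\pi m)}$. Population weights have infinite disparity in the same example.

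The quota enters the constant through the largest possible mass of ties. At a rational quota, nearly all weights can be equal while ties occur both with and without the exceptional delegate. At an irrational quota, ties must satisfy a second linear equation, which costs the factor $q$ in Lemma 3(c).

Simple majority has the smallest constant among rational quotas, $\kappa(1/2)\approx1.60$. Every irrational quota below $0.8$ has a smaller one. As irrational quotas decrease to $1/2$, the constant tends to $\sqrt{2/\pi}$, which is half its value at simple majority. The convergence in Corollary 1 is not claimed to be uniform in $q$, so this comparison concerns fixed quotas and sufficiently large assemblies.

## 8 Concluding Remarks

The linear Shapley rule involves two approximations. Pivot probabilities are replaced by Shapley values, and Shapley values are then fitted to population shares. Strong correlation of local preferences removes the first error. For a fixed quota and comparable constituencies, the second has worst-case order $m^{-1/2}$ under the ratio criterion, with the constant given in Corollary 1.

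That constant does not grow with the permitted ratio of constituency sizes. In fact $m\|\bar n\|_2=\sqrt{m(1+V^2)}$, where $V$ is the coefficient of variation of the sizes, so the guarantee in Proposition 2 improves as sizes become more varied.

Proposition 2 is an existence result. We have not shown how to compute its weights efficiently, nor made its error term explicit. The best constant when the designer may also adapt the quota to the population remains open.
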